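# Row-wise Adaptivity Solves a Semidefinite Program: What Row and Column Scaling Learn First in Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-wise and column-wise adaptive methods have regret bounds that are transposes of one another, yet they behave very differently in matrix factorization. We ask what each of them learns as it leaves a small initialization. Column-wise scaling, like gradient descent, finds the leading singular vectors of the data. Row-wise scaling instead solves the Grothendieck semidefinite program, although it is given no constraint or regularizer. For Row-wise Momentum on the quadratic model that governs this phase, we prove that the normalized iterates converge to a global optimum and that the scaling factors converge to the dual solution. This holds in discrete time, for every data matrix and every initialization of sufficient rank. For Row-AdaGrad, we prove the corresponding statement for nonnegative data. For arbitrary data, we prove it whenever the normalized Gram matrix converges, and we give an unconditional guarantee up to logarithmic factors. As an application, with a constant number of noisy ratings per user, the row-wise limit approximates a planted matrix, while the column-wise limit is asymptotically uncorrelated with it.

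## 1 Introduction

Adaptive optimizers for matrix parameters often share one learning rate across a whole row or column. Zhang, Yu and Zhao (2026) derived two such methods, Row-AdaGrad and Column-AdaGrad, from matrix proximal functions. They also tested Row-wise Momentum, a variant based on exponential moving averages. In their matrix factorization experiment, where each row is an embedding, row-wise scaling performed best and column-wise scaling worst. They left a closer comparison of the two for future work.

Their regret bounds cannot make this comparison, because matrix factorization is nonconvex. For gradient descent, much of the theory rests on a description of the first phase of training. Started near the origin, gradient descent acts as a power method and selects the leading singular vectors of the data (Li, Luo and Lyu, 2021; Stöger and Soltanolkotabi, 2021). It is natural to ask what replaces this computation under row-wise scaling, and what the scaling factors come to represent.

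In this work, we show that row-wise scaling solves a semidefinite program (SDP). The program maximizes the correlation with the data over embeddings of length at most one. It is the program in Grothendieck's inequality and, for symmetric data, the Max-Cut relaxation of Goemans and Williamson (1995). The parameters converge to a primal solution, and the optimizer state converges to the dual solution that certifies it. Earlier results on the implicit bias of Adam-type methods in nonconvex problems typically assume convergence and conclude that the limit is a KKT point (Xie and Li, 2024; Gronich and Vardi, 2026). In our setting, we prove both convergence and global optimality.

The analysis uses the fact that a row-wise metric multiplies the gradient from the left. Every linear combination of the columns therefore obeys the same linear recursion, and the usual energy inequality holds between matrices. Taking determinants shows that, along a subsequence, no scaling factor is negligible. This gives a limit point at which row normalization is smooth, so that a Łojasiewicz argument applies. Finally, if the limiting scaling factors were not dual feasible, some combination of the columns would grow faster than the algorithm can move.

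In summary, the choice between rows and columns decides which estimator is computed at the start of training. Row-wise scaling gives a max-norm estimator and column-wise scaling gives a spectral one. On sparse data, the first succeeds where the second fails. Our results concern full gradients, no explicit regularization, and the first phase of training. They are complete for Row-wise Momentum under the stated assumptions. For Row-AdaGrad on data with arbitrary signs, convergence remains open.

## 2 Matrix Factorization near the Origin and Its Semidefinite Program

In this section, we introduce the model, the algorithms and the program. We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $\|\xi\|_H^2=\xi^\top H\xi$. The largest row norm of $X$ is $\|X\|_{2,\infty}$. Lowercase letters denote rows, so $x_{t,i}$ is row $i$ of $X_t$. Unspecified constants may depend on the instance, but not on $t$.

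### 2.1 The Quadratic Model

Let $M\in\mathbb R^{m\times n}$ contain the ratings on an observed set $\Omega$ and zeros elsewhere. For $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$, consider

$$\mathcal L(U,V)=\frac12\sum_{(i,j)\in\Omega}\big(M_{ij}-\langle u_i,v_j\rangle\big)^2,\qquad X=\begin{pmatrix}U\\V\end{pmatrix},\qquad A=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.\tag{1}$$

Then $-\nabla\mathcal L=AX-\mathcal N(X)$, where row $i$ of $\mathcal N(X)$ is the sum of $\langle x_i,x_j\rangle x_j$ over the observed partners $j$ of $i$.

Suppose that the initialization, step size and stabilizer of an algorithm below are all multiplied by $\alpha$. Its iterates, divided by $\alpha$, then follow the original algorithm with negative gradient $AX-\alpha^2\mathcal N(X)$. As $\alpha\to0$, we obtain the dynamics of the quadratic loss $-F$, where

$$F(X)=\tfrac12\langle X,AX\rangle .$$

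We analyze this loss for a general symmetric $A\in\mathbb R^{N\times N}$ and return to $\mathcal L$ in Corollary 1.

### 2.2 Row-wise and Column-wise Updates

Fix a step size $\eta>0$ and a stabilizer $\delta>0$. Starting from $B_0=0$ and $q_{0,i}=0$, both row-wise methods take the form

$$G_t=AX_t,\qquad B_t=\beta B_{t-1}+(1-\beta)G_t,\qquad W_t=H_t^{-1}B_t,\qquad X_{t+1}=X_t+\eta W_t,$$

where $H_t=\mathrm{Diag}(s_t)$ and $s_{t,i}=\sqrt{q_{t,i}}+\delta$.

- **Row-AdaGrad** uses $\beta=0$ and $q_{t,i}=q_{t-1,i}+\|g_{t,i}\|^2$. This is Algorithm 1 of Zhang et al. (2026) on an unconstrained domain.
- **Row-wise Momentum** uses $\beta=\beta_1$ and $q_{t,i}=\beta_2q_{t-1,i}+(1-\beta_2)\|g_{t,i}\|^2$, with $0\le\beta_1\le\beta_2<1$. We take it without bias correction.

In both cases, $H_t\succeq\delta I$ and $H_t\succeq\beta H_{t-1}$. The column-wise methods apply the same rules to columns.

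We use the following assumptions.

- **(A1)** $A$ has a nonnegative diagonal and no zero row.
- **(A2)** $\delta\ge\eta\|A\|$.
- **(A3)** $\operatorname{rank}(AX_1)=\operatorname{rank}(A)$.

Assumption (A1) is no restriction in (1). If row $i$ of $A$ is zero, then $x_{t,i}$ never moves and affects nothing, so it can be deleted. Assumption (A2) is a stability condition. The scaling factors will grow linearly in $t$, so $\delta$ eventually becomes negligible. Assumption (A3) holds almost surely for a Gaussian initialization with $k\ge\operatorname{rank}(A)$, which in (1) means $k\ge2\operatorname{rank}(M)$.

### 2.3 The Semidefinite Program

The program and its dual are

$$\mathrm{opt}(A)=\max\{\langle A,Z\rangle: Z\succeq0,\ Z_{ii}\le1\},\qquad \min\{\operatorname{Tr}\Lambda:\Lambda\text{ diagonal},\ \Lambda\succeq A\}.\tag{2}$$

Under (A1), a dual feasible $\Lambda$ is nonnegative, so feasible pairs satisfy $\langle A,Z\rangle\le\langle\Lambda,Z\rangle\le\operatorname{Tr}\Lambda$. Hence $Z\succeq0$ and a diagonal $\Lambda$ are both optimal if

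$$Z_{ii}=1\ \text{ for all } i,\qquad AZ=\Lambda Z,\qquad \Lambda\succeq A.\tag{3}$$

In that case, any other dual solution $\Lambda'$ also satisfies $AZ=\Lambda'Z$, and comparing diagonals gives $\Lambda'=\Lambda$. We denote this unique dual solution by $\Lambda^\star$.

For the matrix $A$ in (1), the program is equivalent to maximizing $\langle M,\Theta\rangle$ over the unit ball of the max-norm

$$\|\Theta\|_{\max}=\min_{\Theta=UV^\top}\|U\|_{2,\infty}\|V\|_{2,\infty}.$$

## 3 Row-wise Scaling Factors as Dual Variables

In this section, we prove the facts shared by the two row-wise methods. We assume (A1)–(A3) and write $Q(\xi)=\xi^\top A\xi$.

### 3.1 A Matrix Energy Inequality

Define the $k\times k$ matrix

$$E_t=X_t^\top AX_t-\frac{\eta\beta}{1-\beta}B_{t-1}^\top H_{t-1}^{-1}B_{t-1}.$$

Up to sign, its trace is an energy of the kind used to study Adam (Barakat and Bianchi, 2021). Under row-wise scaling, the whole matrix is monotone.

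**Lemma 1.** *For every $t\ge1$, we have $E_{t+1}\succeq E_t+\eta(1-\beta)G_t^\top H_t^{-1}G_t$.*

*Proof.* Fix $c\in\mathbb R^k$, and put $\xi_t=X_tc$, $\mu_t=B_tc$ and $p_t=\|\mu_t\|^2_{H_t^{-1}}$. By (A2),

$$Q(\xi_{t+1})-Q(\xi_t)=2\eta\langle A\xi_t,H_t^{-1}\mu_t\rangle+\eta^2Q(H_t^{-1}\mu_t)\ge2\eta\langle A\xi_t,H_t^{-1}\mu_t\rangle-\eta p_t .$$

Take squared $H_t^{-1}$-norms in $\beta\mu_{t-1}=\mu_t-(1-\beta)A\xi_t$. Since $\beta^2H_t^{-1}\preceq\beta H_{t-1}^{-1}$, we get

$$2\langle A\xi_t,H_t^{-1}\mu_t\rangle\ge\frac{p_t-\beta p_{t-1}}{1-\beta}+(1-\beta)\|A\xi_t\|^2_{H_t^{-1}} .$$

Combining the two inequalities proves the claim. ∎

Let $r$ be the number of positive eigenvalues of $A$. By (A1), $r\ge1$. By (A3), every vector in $\mathbb R^N$ equals some $X_1c$ modulo $\ker A$. Thus $E_1$ is positive definite on an $r$-dimensional subspace $\mathcal C\subseteq\mathbb R^k$. By Lemma 1, so is every $E_t$.

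For a positive definite diagonal $D$, let $\rho(D)>0$ be the largest eigenvalue of $D^{-1/2}AD^{-1/2}$. It is the least $\rho$ for which $A\preceq\rho D$. The next lemma, a dimension count in the style of Courant–Fischer, shows that the iterate never loses the corresponding direction.

**Lemma 2.** *Let $K=D^{-1/2}AD^{-1/2}$, and let $e_1$ be a unit eigenvector of $K$ for $\rho=\rho(D)$. For every $t$, there is $c\in\mathcal C$ such that $\theta=D^{-1/2}G_tc$ satisfies*

$$\langle\theta,e_1\rangle=\rho,\qquad\|\theta\|^2\le2\|K\|^2,\qquad 0<c^\top E_tc\le Q(X_tc)\le\rho .$$

*Proof.* Extend $e_1$ to an orthonormal eigenbasis of $K$. By Sylvester's law of inertia, the eigenvalues can be ordered as $\rho=\rho_1\ge\dots\ge\rho_r>0\ge\rho_{r+1}\ge\cdots$. Put $z_j=\langle e_j,D^{1/2}X_tc\rangle$. For nonzero $c\in\mathcal C$,

$$\sum_j\rho_jz_j^2=Q(X_tc)\ge c^\top E_tc>0 .$$

Hence $c\mapsto(z_1,\dots,z_r)$ is injective on $\mathcal C$, and therefore onto $\mathbb R^r$. Choose the preimage of $(1,0,\dots,0)$. Then $0<Q(X_tc)=\rho-\sum_{j>r}|\rho_j|z_j^2\le\rho$. Since $\theta=\sum_j\rho_jz_je_j$, we also get $\langle\theta,e_1\rangle=\rho$ and $\|\theta\|^2\le\rho^2+\|K\|\rho$. ∎

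### 3.2 From Growth Rates to Dual Feasibility

We first show that the scaling factors are all of the same order along a subsequence.

**Lemma 3.** *Suppose that $\|X_t\|$ grows at most polynomially and that $H_t/t$ is bounded. Then $H_t/t$ has a positive definite limit point.*

*Proof.* Let $\hat E_t$ be the restriction of the form $E_t$ to $\mathcal C$, written in an orthonormal basis. By Lemma 1, all eigenvalues of $\hat E_t^{-1}\hat E_{t+1}$ are at least one. The vector given by Lemma 2 with $D=H_t$ shows that the largest is at least $1+\eta(1-\beta)\rho(H_t)$. Therefore

$$\prod_{t=1}^T\big(1+\eta(1-\beta)\rho(H_t)\big)\le\frac{\det\hat E_{T+1}}{\det\hat E_1}\le\frac{(\|A\|\,\|X_{T+1}\|^2)^r}{\det\hat E_1}.$$

Since $\eta\rho(H_t)\le1$, it follows that $\sum_{t\le T}\rho(H_t)=O(\log T)$. So $t\rho(H_t)\le C$ for some $C$ and infinitely many $t$. Along a further subsequence, $H_t/t\to D$ with $CD-A\succeq0$.

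If $D_{ii}=0$, then the $i$-th diagonal entry of $CD-A$ is $-A_{ii}\le0$. The whole $i$-th row of this positive semidefinite matrix then vanishes. This makes row $i$ of $A$ zero, contrary to (A1). ∎

When $H_t/t$ converges, the growth rate of the iterates gives an exact matrix inequality.

**Lemma 4.** *Suppose that $H_t/t\to D$ and $\|X_t\|=O(t^\gamma)$ for some $\gamma>0$. Then $D\succ0$ and $\eta A\preceq\gamma D$.*

The reason is that the vector from Lemma 2, chosen at a late time, subsequently grows almost as fast as $t^{\eta\rho(D)}$. The proof is given in Appendix A.

## 4 Deriving the Limits of Row-wise and Column-wise Scaling

In this section, we identify the limits of the algorithms and then compare them on sparse data. We will use the following elementary fact about real sequences:

$$\sum_t|u_t|/t<\infty\quad\text{and}\quad u_{t+1}-u_t=O(1/t)\qquad\Longrightarrow\qquad u_t\to0.\tag{4}$$

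Indeed, if $|u_t|\ge\varepsilon$, then $|u|\ge\varepsilon/2$ on an interval $[t,(1+c\varepsilon)t]$, and each such interval contributes a fixed amount to the sum.

### 4.1 Row-wise Momentum Solves the Semidefinite Program

Assume (A1)–(A3), and put $\kappa=\sqrt{(1-\beta_1)/(1-\beta_2)}$. We begin with estimates for a single row, proved in Appendix B. The bound on the total step length is a version of the average-update bound of Xie and Li (2024).

**Lemma 5.** *Let one row of Row-wise Momentum be driven by arbitrary vectors $g_1,g_2,\dots$, and set $g_0=0$. Then $\|w_t\|\le\kappa$. If $\|g_u-g_{u-1}\|\le C_0$ for all $u\le t$, then also*

$$\sum_{u\le t}\|w_u\|\le t+O(\log(t+1)),\quad b_t=g_t+O(1),\quad s_t=\|g_t\|+O(1),\quad\langle g_t,w_t\rangle=\|g_t\|+O(1).$$

*The constants depend only on $C_0,\delta,\beta_1,\beta_2$.*

The steps are bounded, so $G_t-G_{t-1}=O(1)$ and the whole lemma applies. Define

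$$Y_t=\frac{X_t}{\eta t},\qquad\lambda_i(Y)=\|(AY)_i\|,\qquad\Lambda(Y)=\mathrm{Diag}(\lambda_i(Y)),\qquad\Gamma(Y)=\operatorname{Tr}\Lambda(Y)-\langle Y,AY\rangle .$$

Then

$$Y_{t+1}-Y_t=\frac{W_t-Y_t}{t+1},\qquad\|Y_t\|_{2,\infty}\le1+O\Big(\frac{\log t}t\Big),\qquad\frac{H_t}{\eta t}=\Lambda(Y_t)+O\Big(\frac1t\Big).\tag{5}$$

We now establish the conditions in (3).

**Convergence of the objective.** Expanding $F$ and using the last estimate of Lemma 5 gives

$$F(Y_{t+1})-F(Y_t)=\frac{\Gamma(Y_t)}{t+1}+O(t^{-2}).\tag{6}$$

Moreover, $\Gamma(Y_t)\ge\sum_i\lambda_i(Y_t)(1-\|y_{t,i}\|)\ge-O(\log t/t)$. Since $F(Y_t)$ is bounded, it converges to some $F_\infty$, and $\sum_t|\Gamma(Y_t)|/t<\infty$. The function $\Gamma$ is locally Lipschitz, so (4) gives $\Gamma(Y_t)\to0$.

**A nondegenerate limit point.** By Lemma 3 and (5), the sequence $Y_t$ has a limit point $\bar Y$ with $\bar\Lambda=\Lambda(\bar Y)\succ0$. Its rows have norm at most one, and

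$$0=\Gamma(\bar Y)=\sum_i\big(\|(A\bar Y)_i\|-\langle(A\bar Y)_i,\bar y_i\rangle\big).$$

Every summand is nonnegative and must vanish. Therefore

$$\|\bar y_i\|=1\ \text{ for all } i,\qquad A\bar Y=\bar\Lambda\bar Y.\tag{7}$$

**Convergence of the iterates.** On a small Frobenius ball $\mathcal B$ around $\bar Y$, each $\lambda_i$ is analytic and bounded away from zero. On this ball, define

$$R(Y)=\Lambda(Y)^{-1}AY-Y,\qquad P(Y)=\frac12\sum_i\lambda_i(Y)(1-\|y_i\|^2),\qquad\Psi=F+P .$$

Direct computation gives

$$\Gamma=\frac12\sum_i\lambda_i\|R_i\|^2+P,\qquad\nabla\Psi=\Lambda R+\frac12\sum_i(1-\|y_i\|^2)\nabla\lambda_i ,$$

where $R_i$ is row $i$ of $R$. Since $y_i+R_i$ is a unit vector, $|1-\|y_i\||\le\|R_i\|$. Hence $\|\nabla\Psi\|_F\le C\|R\|_F$.

The gradient inequality of Łojasiewicz (1963) states that an analytic function satisfies $|\Psi(Y)-\Psi(\bar Y)|^\vartheta\le C\|\nabla\Psi(Y)\|_F$ near $\bar Y$, for some $\vartheta\in[1/2,1)$. Here $\Psi(\bar Y)=F_\infty$. After shrinking $\mathcal B$, we obtain

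$$|\Psi-F_\infty|^\vartheta\le C\|R\|_F\quad\text{on }\mathcal B.\tag{8}$$

To absorb the error terms, put $\zeta_t=\Gamma(Y_t)+t^{-1/2}$ and $\epsilon_t=F_\infty-F(Y_t)+3t^{-1/2}$. Both tend to zero. By (6), for large $t$,

$$\epsilon_t-\epsilon_{t+1}\ge\frac{\zeta_t}{t+1}>0,$$

so $\epsilon_t>0$. Now let $t$ be large and $Y_t\in\mathcal B$. By (5), $P(Y_t)\ge-t^{-1/2}/4$, which gives

$$\zeta_t\ge\frac12\sum_i\lambda_i(Y_t)\|R_i(Y_t)\|^2+|P(Y_t)|+\frac12t^{-1/2}.$$

Together with (8), this yields

$$\epsilon_t\le|\Psi(Y_t)-F_\infty|+|P(Y_t)|+3t^{-1/2}\le C\zeta_t^{1/(2\vartheta)} .$$

On $\mathcal B$, Lemma 5 also gives $W_t-Y_t=R(Y_t)+O(1/t)$. By concavity of $x^{1-\vartheta}$,

$$\|Y_{t+1}-Y_t\|_F\le\frac{C\zeta_t^{1/2}}{t+1}\le C'\,\frac{\epsilon_t-\epsilon_{t+1}}{\epsilon_t^\vartheta}\le C''\big(\epsilon_t^{1-\vartheta}-\epsilon_{t+1}^{1-\vartheta}\big).$$

We finish with the usual trapping argument (Absil, Mahony and Andrews, 2005). Choose a large $t_1$ for which $\|Y_{t_1}-\bar Y\|_F+C''\epsilon_{t_1}^{1-\vartheta}$ is smaller than the radius of $\mathcal B$. By induction, all later iterates stay in $\mathcal B$, and their path has finite length. Hence $Y_t\to\bar Y$.

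**Dual feasibility.** By (5), $H_t/t\to\eta\bar\Lambda$. Lemma 4 with $\gamma=1$ gives $A\preceq\bar\Lambda$. Together with (7), this verifies (3) for $Z=\bar Y\bar Y^\top$. We have proved the following theorem.

**Theorem 1.** *Under (A1)–(A3), the iterates of Row-wise Momentum satisfy*

$$\frac{X_t}{\eta t}\to\bar Y,\qquad\frac{H_t}{\eta t}\to\Lambda^\star,$$

*where $\bar Y$ has unit rows, $\bar Y\bar Y^\top$ is a global maximizer in (2), and $\Lambda^\star$ is the unique dual solution.*

The conclusion persists for the squared loss until the predictions reach a small size $\tau^2$ that does not depend on the initialization scale. The proof is in Appendix C.

**Corollary 1.** *Assume (A1)–(A3) for the matrix in (1). Run Row-wise Momentum on $\mathcal L$ with initialization $\alpha X_1$, step size $\alpha\eta$ and stabilizer $\alpha\delta$. Fix $\tau>0$, and let $T=\lfloor\tau/(\alpha\eta)\rfloor$. As $\alpha\to0$, the matrices $U_TV_T^\top/\tau^2$ stay bounded, and every limit point $\Theta$ satisfies*

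$$\|\Theta\|_{\max}\le1,\qquad\langle M,\Theta\rangle\ge\max_{\|\Theta'\|_{\max}\le1}\langle M,\Theta'\rangle-(1+\kappa)|\Omega|\tau^2 .$$

*Remark 1.* Entry-wise scaling does not satisfy Theorem 1. Give it step size $\eta/\sqrt k$, so that its rows have the same speed limit. Lemma 5, applied to each entry, gives

$$\limsup_{t\to\infty}\frac{\langle M,U_tV_t^\top\rangle}{(\eta t)^2}\le\max_{x\in\{\pm1\}^m,\ y\in\{\pm1\}^n}x^\top My .$$

For $M=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, the right-hand side is $2$, whereas row-wise scaling attains $2\sqrt2$.

### 4.2 The Limit of Row-AdaGrad

Row-AdaGrad moves on the scale $\sqrt t$. Its scaling factors remember the whole trajectory, so the last relation in (5) is unavailable. We obtain three complementary statements.

**Theorem 2.** *Assume (A1), and let $X_t$ and $H_t$ be generated by Row-AdaGrad.*

*(a) Assume (A2) and (A3). If $X_tX_t^\top/(8\eta^2t)$ converges, then its limit is a global maximizer in (2), and $H_t/(2\eta t)\to\Lambda^\star$.*

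*(b) Suppose that the graph of nonzero entries of $A$ is connected, and that $z_iA_{ij}z_j\ge0$ for some $z\in\{\pm1\}^N$ and all $i,j$. Suppose that some $c$ satisfies $z_i(X_1c)_i>0$ for all $i$, as it does when $X_1$ has full row rank. Then*

$$\frac{X_tX_t^\top}{8\eta^2t}\to zz^\top,\qquad\frac{s_{t,i}}{2\eta t}\to\sum_j|A_{ij}|,$$

*and these limits solve (2).*

*(c) Assume (A2) and $X_1X_1^\top\succeq\sigma^2I$ with $\sigma>0$. For $T\ge1$, put $J=\|X_1\|+\eta T\sqrt N$ and $L=\log\big((1+\sqrt TJ/\eta)J^2/\sigma^2\big)$. Then*

$$A\preceq\frac{2L}{\eta T}H_T,\qquad\|X_{T+1}-X_1\|_{2,\infty}^2\le2\eta^2TL,$$

$$\langle X_{T+1},AX_{T+1}\rangle\ge\frac{\eta^2T}{2L}\,\mathrm{opt}(A)+\langle X_1,AX_1\rangle-2\eta N\delta .$$

*Proof of (a).* Write $Z_t=X_tX_t^\top$ and $Z=\lim Z_t/t$. Since $\|g_{t,i}\|^2/t\to(AZA)_{ii}$, we have $H_t/t\to D$ with $D_{ii}^2=(AZA)_{ii}/2$. Lemma 4 with $\gamma=1/2$ shows that $\Lambda=D/(2\eta)$ is positive definite and satisfies $\Lambda\succeq A$.

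The recursion $Z_{t+1}=(I+\eta H_t^{-1}A)Z_t(I+\eta AH_t^{-1})$ gives

$$Z_{t+1}-Z_t\to\tfrac12(\Lambda^{-1}AZ+ZA\Lambda^{-1}).$$

By Cesàro averaging, this limit equals $Z$. Pairing with $\Lambda$ yields $\langle\Lambda-A,Z\rangle=0$. Both matrices are positive semidefinite, so $AZ=\Lambda Z$. Hence $4\eta^2\Lambda_{ii}^2=D_{ii}^2=\Lambda_{ii}^2Z_{ii}/2$, which gives $Z_{ii}=8\eta^2$. Thus (3) holds for $Z/(8\eta^2)$. ∎

Parts (b) and (c) are proved in Appendix D.

*Remark 2.* Part (b) covers nonnegative ratings with any connected sampling pattern. There, Row-AdaGrad first learns a constant prediction, however unevenly users and items are sampled. Part (c) needs neither a sign condition nor convergence. It shows that the last iterate, rescaled to be feasible, attains a fraction $(1-o(1))/(4L^2)$ of the optimum.

### 4.3 Column-wise Scaling Is a Spectral Method

Transposition does not transfer these results to column-wise scaling, because it also changes the side on which $A$ acts. Under column-wise scaling, the columns evolve independently, each with a scalar step size. This leads to the following theorem, proved in Appendix E.

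**Theorem 3.** *Assume (A1), and let $\Pi$ be the orthogonal projection onto the top eigenspace of $A$. Under Column-AdaGrad or Column-wise Momentum, every column $\xi_t$ of $X_t$ with $\Pi\xi_1\ne0$ satisfies*

$$\frac{\xi_t}{\|\xi_t\|}\to\frac{\Pi\xi_1}{\|\Pi\xi_1\|}.$$

### 4.4 Row-wise Scaling Outperforms Column-wise Scaling: A Sparse Example

We now show that the difference between the two limits can decide whether the first phase learns anything. Let $S=ab^\top$ with $a,b\in\{\pm1\}^n$. Each entry is observed independently with probability $d/n$, where $d\ge1$ is fixed. Each observed sign is flipped independently with probability $p<1/2$. Let $M$ be the resulting matrix. Take $k\ge2n$, a Gaussian initialization, and $\delta\ge\eta\|M\|$.

For Row-wise Momentum, Theorem 1 shows that $\Theta_{\rm row}=\lim_tU_tV_t^\top/(\eta t)^2$ maximizes $\langle M,\Theta\rangle$ over the max-norm unit ball. We bound its error by the method of Guédon and Vershynin (2016).

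Put $\Delta=M-\mathbb EM$, where $\mathbb EM=(1-2p)(d/n)S$. The matrix $S$ is feasible, and the entries of $\Theta_{\rm row}$ lie in $[-1,1]$. Therefore

$$\frac{(1-2p)d}{n}\sum_{i,j}|(\Theta_{\rm row}-S)_{ij}|=\langle\mathbb EM,S-\Theta_{\rm row}\rangle\le\langle\Delta,\Theta_{\rm row}-S\rangle .$$

Grothendieck's inequality, with the constant of Krivine (1979), states that

$$\max_{\|\Theta\|_{\max}\le1}|\langle\Delta,\Theta\rangle|\le1.783\max_{x,y\in\{\pm1\}^n}x^\top\Delta y .$$

For fixed signs, $x^\top\Delta y$ is a sum of independent centered variables bounded by $2$, with total variance at most $dn$. By Bernstein's inequality, it exceeds $3n\sqrt d$ with probability at most $e^{-3n/2}$. A union bound over the $4^n$ sign choices gives, with probability at least $1-e^{-n/10}$,

$$\frac1{n^2}\sum_{i,j}|(\Theta_{\rm row}-S)_{ij}|\le\frac{11}{(1-2p)\sqrt d}.\tag{9}$$

For a column-wise method, let $\Theta_{\rm col}$ be any limit point of $U_tV_t^\top/\|U_tV_t^\top\|_F$. By Theorem 3, column $j$ contributes a positive multiple of $f_jf_j^\top M/\|M\|+o(1)$ to $U_tV_t^\top$, where $f_j$ is a unit leading left singular vector of $M$. These limiting matrices have pairwise inner products $\langle f_j,f_l\rangle^2\ge0$, so they cannot cancel. The columns of $\Theta_{\rm col}$ therefore lie in the leading left singular space.

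The projection of $a$ onto that space has norm at most $\|M^\top a\|/\|M\|$. Hence

$$\frac{|\langle\Theta_{\rm col},S\rangle|}{\|S\|_F}\le\frac{\|M^\top a\|}{\sqrt n\,\|M\|}.$$

We have $\mathbb E\|M^\top a\|^2\le n(d^2+d)$. On the other hand, $\|M\|^2$ is at least the largest number of ratings in a row. This is the maximum of $n$ independent $\mathrm{Binomial}(n,d/n)$ variables, and it tends to infinity in probability. We obtain the following separation.

**Theorem 4.** *In this model, the limit of Row-wise Momentum satisfies (9) with probability at least $1-e^{-n/10}$. For either column-wise method and every fixed $d$, the cosine between $\Theta_{\rm col}$ and $S$ tends to zero in probability as $n\to\infty$.*

*Remark 3.* When $p=0$, Theorem 2(b) applies to each nontrivial connected component, with $z=(a,b)$. Every limit point of $U_tV_t^\top/(8\eta^2t)$ under Row-AdaGrad is then a maximizer and satisfies (9). So the separation also holds between Row-AdaGrad and Column-AdaGrad themselves.

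## 5 Related Work

The first phase of gradient descent in matrix factorization was identified as a spectral computation by Li, Luo and Lyu (2021) and Stöger and Soltanolkotabi (2021). Kumar and Haupt (2024) studied early directional convergence of gradient flow in two-homogeneous networks. Theorem 3 adapts the power-method argument to column-wise scaling. For Adam, Jiang, Malik and Li (2022) analyzed an initial sign-like phase in two-layer linear networks, and Sabanayagam and Lucey (2026) considered an aligned diagonal model. Singh (2026) related implicit bias in matrix sensing to equivariance under rotations of the factors. Row-wise scaling has this equivariance, and Theorem 1 shows that it still selects a different initial direction from gradient descent.

A second line of work describes optimizers through norms. Xie and Li (2024) connected AdamW to Frank–Wolfe and showed that its limit, if it exists, is a KKT point of an $\ell_\infty$-constrained problem. Our recursion (5) is an approximate Frank–Wolfe iteration in the same spirit. KKT characterizations for homogeneous classifiers were obtained for steepest descent by Tsilivis et al. (2025), and for Adam and Muon, assuming directional convergence, by Gronich and Vardi (2026). Kim, Song and Yun (2026) treated row normalization in linear multiclass classification. These works concern the end of training, and several cover more general models. In our nonconvex setting, Theorem 1 needs no convergence assumption, excludes every suboptimal KKT point, and identifies the optimizer state. The general idea that overparameterization makes suboptimal limits unstable also appears in Chizat and Bach (2020), where convergence is assumed.

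Factored methods for (2) go back to Burer and Monteiro (2003), and their landscape was analyzed by Boumal, Voroninski and Bandeira (2016). The closest algorithm is the Mixing method of Wang, Chang and Kolter (2017), which explicitly normalizes each embedding. Its step-size version converges globally for almost every cost matrix and almost every initialization when $k>\sqrt{2N}$. Theorem 1 needs a larger $k$ when $A$ has high rank. In exchange, it has no exceptional matrices, gives an explicit condition on the initialization, and concerns an optimizer that is never told the constraints. The statistical value of the max-norm and of (2) on sparse data is known (Srebro and Shraibman, 2005; Guédon and Vershynin, 2016), as is the effect of high degrees on leading eigenvalues (Krivelevich and Sudakov, 2003). Theorem 4 shows that the orientation of the adaptive scaling alone decides between these two behaviors.

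## 6 Conclusion

In this work, we determined what row-wise and column-wise adaptivity compute near the origin of a matrix factorization problem. Row-wise Momentum solves the Grothendieck SDP, with the dual solution stored in its scaling factors, while column-wise scaling computes leading singular vectors. For Row-AdaGrad, we proved the same conclusion for nonnegative data and for convergent trajectories, together with a general guarantee up to logarithms. We have not proved that Row-AdaGrad converges for arbitrary signs. Convergence rates in Theorem 1, smaller embedding dimensions and stochastic gradients also remain open.

# Appendix

## A Proof of Lemma 4

Lemma 3 gives $D\succ0$. Let $K=D^{-1/2}AD^{-1/2}$ and $\rho=\rho(D)$, and suppose that $\eta\rho>\gamma$. Let $\Pi$ be the orthogonal projection onto the top eigenspace of $K$. Choose $\rho'\in[0,\rho)$ at least as large as every other eigenvalue, and choose $\bar\rho$ with $\max\{\rho',\gamma/\eta\}<\bar\rho<\rho$.

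For $c\in\mathbb R^k$, put $\theta_t=D^{-1/2}G_tc$ and $\nu_t=D^{-1/2}(B_t-G_t)c$. Let $h_t=\eta/t$ and $K_t=D^{-1/2}A(tH_t^{-1})D^{1/2}$, so that $K_t\to K$. The algorithm gives

$$\theta_{t+1}=\theta_t+h_tK_t(\theta_t+\nu_t),\qquad\nu_{t+1}=\beta\big(\nu_t-(\theta_{t+1}-\theta_t)\big).$$

Write $a_t=\|\Pi\theta_t\|$, $a_t'=\|(I-\Pi)\theta_t\|$, $n_t=\|\nu_t\|$ and $C=\|K\|+1$. For each $\varepsilon>0$ and all large $t$, uniformly in $c$,

$$\begin{aligned}a_{t+1}&\ge(1+\rho h_t)a_t-\varepsilon h_t(a_t+a_t')-Ch_tn_t,\\ a'_{t+1}&\le(1+\rho'h_t)a'_t+\varepsilon h_t(a_t+a_t')+Ch_tn_t,\\ n_{t+1}&\le\beta n_t+Ch_t(a_t+a_t'+n_t).\end{aligned}$$

Set $\chi=\rho/(4\|K\|)$, $C'=3C/(1-\beta)$ and $\phi_t=a_t-\chi a_t'-C'h_tn_t$. Using $\chi\le1$ and $h_{t+1}\le h_t$, we find

$$\frac{\phi_{t+1}-(1+\bar\rho h_t)\phi_t}{h_t}\ge(\rho-\bar\rho-2\varepsilon)a_t+\big(\chi(\bar\rho-\rho')-2\varepsilon\big)a_t'+Cn_t-CC'h_t(a_t+a_t'+n_t).$$

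For small $\varepsilon$ and large $t$, the right-hand side is nonnegative for every $c$.

Now take a large $t_0$, and choose $c$ by Lemma 2 at time $t_0$. Then $a_{t_0}\ge\rho$ and $\chi a'_{t_0}\le\rho/2$. Moreover,

$$\frac{\eta\beta}{1-\beta}\|B_{t_0-1}c\|^2_{H_{t_0-1}^{-1}}=Q(X_{t_0}c)-c^\top E_{t_0}c\le\rho .$$

Since $\nu_{t_0}=\beta D^{-1/2}B_{t_0-1}c-\beta\theta_{t_0}$, this gives $n_{t_0}=O(\sqrt{t_0})$, with a constant independent of $t_0$. Hence $\phi_{t_0}>0$ when $t_0$ is large enough. Fix such a $t_0$. Then

$$\|\theta_t\|\ge\phi_t\ge\phi_{t_0}\prod_{u=t_0}^{t-1}\Big(1+\frac{\eta\bar\rho}u\Big).$$

The product is of order $t^{\eta\bar\rho}$, which contradicts $\|X_t\|=O(t^\gamma)$. ∎

## B Proof of Lemma 5

Put $\bar q_t=q_t+\delta^2\le s_t^2$, with $g_t=0$ and $q_t=0$ for $t\le0$. For every integer $t$, we have $(1-\beta_2)\|g_t\|^2\le\bar q_t-\beta_2\bar q_{t-1}$. Jensen's inequality gives

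$$\|b_t\|^2\le(1-\beta_1)\sum_{j\ge0}\beta_1^j\|g_{t-j}\|^2\le\kappa^2\Big(\bar q_t-(\beta_2-\beta_1)\sum_{j\ge1}\beta_1^{j-1}\bar q_{t-j}\Big).$$

In particular, $\|w_t\|\le\kappa$. Divide by $\bar q_t$ and use $1-x\le-\log x$ to obtain

$$\|w_t\|^2\le1+\kappa^2(\beta_2-\beta_1)\sum_{j\ge1}\beta_1^{j-1}\log\frac{\bar q_t}{\bar q_{t-j}}.$$

By telescoping, $\sum_{u=1}^t\log(\bar q_u/\bar q_{u-j})\le j\max_{u\le t}\log(\bar q_u/\delta^2)$. Since $\|g_u\|\le C_0u$, it follows that $\sum_{u\le t}\|w_u\|^2\le t+O(\log(t+1))$. Cauchy–Schwarz gives the bound on the total step length.

Next, $b_t$ is a geometrically weighted mean of the vectors $g_{t-j}$, and $\sqrt{q_t}$ is a geometrically weighted root mean square of their norms. Since $\|g_{t-j}-g_t\|\le C_0j$, the triangle inequality gives $b_t=g_t+O(1)$ and $s_t=\|g_t\|+O(1)$. Finally, $s_t\ge\delta$ implies $\|g_t\|/s_t=O(1)$, so

$$\langle g_t,w_t\rangle-\|g_t\|=\frac{\langle g_t,b_t-g_t\rangle+\|g_t\|(\|g_t\|-s_t)}{s_t}=O(1).\qquad∎$$

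## C Proof of Corollary 1

Let $X_t^\alpha$ be the iterate divided by $\alpha$, and let $Y_t^\alpha=X_t^\alpha/(\eta t)$. All constants below are independent of $\alpha\le1$ and of $2\le t\le T$.

The steps are bounded, so $\alpha\|X_t^\alpha\|=O(1)$. The driving sequence $AX_t^\alpha-\alpha^2\mathcal N(X_t^\alpha)$ therefore has bounded increments, and Lemma 5 applies. It gives $\|Y_t^\alpha\|_{2,\infty}\le1+O(\log t/t)$. Since $\alpha\eta T\to\tau$, this proves boundedness and the max-norm bound. It also gives

$$\sum_i\|\alpha^2\mathcal N(X_t^\alpha)_i\|\le2|\Omega|\alpha^2\eta^3t^3+O(\log t).$$

By Lemma 5 again,

$$\langle(AX_t^\alpha)_i,w_{t,i}\rangle\ge\|(AX_t^\alpha)_i\|-(1+\kappa)\|\alpha^2\mathcal N(X_t^\alpha)_i\|-O(1).$$

Repeating the expansion in (6), we get

$$F(Y_{t+1}^\alpha)-F(Y_t^\alpha)\ge-2(1+\kappa)|\Omega|\alpha^2\eta^2t-O(\log t/t^2).$$

Summing from a fixed $t_0$ yields

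$$F(Y_T^\alpha)\ge F(Y_{t_0}^\alpha)-(1+\kappa)|\Omega|\tau^2-O(\log t_0/t_0).$$

As $\alpha\to0$, continuity gives $Y_{t_0}^\alpha\to Y_{t_0}$. Now let $t_0\to\infty$, apply Theorem 1, and note that $F(X)=\langle M,UV^\top\rangle$. ∎

## D Proof of Theorem 2(b) and (c)

For Row-AdaGrad, $\|w_{t,i}\|\le1$ and

$$\sum_{t\le T}\|w_{t,i}\|^2\le\sum_{t\le T}\frac{q_{t,i}-q_{t-1,i}}{q_{t,i}+\delta^2}\le2\log\frac{s_{T,i}}\delta .$$

By Cauchy–Schwarz,

$$\|x_{T+1,i}-x_{1,i}\|^2\le2\eta^2T\log(s_{T,i}/\delta)=O(T\log(T+1)).\tag{10}$$

### D.1 Part (b)

After flipping signs of rows and dividing $X$ and $\delta$ by $\eta$, we may assume that $z=\mathbf 1$, that $A$ is entrywise nonnegative, and that $\eta=\|c\|=1$. Put $d_i=\sum_jA_{ij}$ and $\omega=\sum_id_i$. The pair $(\mathbf 1\mathbf 1^\top,\mathrm{Diag}(d_i))$ satisfies (3), because $\mathrm{Diag}(d_i)-A$ is a graph Laplacian. Below, $\tilde O$ hides powers of $\log t$.

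**Preliminary estimates.** The entries of $\xi_t=X_tc$ are positive and nondecreasing in $t$. Choose $C_0$ with $\|x_{1,i}\|\le C_0\xi_{1,i}$ for all $i$. Since the update matrix is nonnegative, induction gives

$$\xi_{t,i}\le\|x_{t,i}\|\le C_0\xi_{t,i},\qquad(A\xi_t)_i\le\|g_{t,i}\|\le C_0(A\xi_t)_i .$$

Hence $s_{t,i}\le C\sqrt t\,(A\xi_t)_i$, and $\xi_{t+1,i}-\xi_{t,i}\ge1/(C\sqrt t)$. It follows that $\xi_{t,i}\ge c_0\sqrt t$ and $s_{t,i}-\delta\ge c_0t$ for some $c_0>0$. With (10), this gives $w_{t,i}=\tilde O(t^{-1/2})$ and

$$s_{t,i}-s_{t-1,i}=\frac{\|g_{t,i}\|^2}{s_{t,i}+s_{t-1,i}-2\delta}=\frac{\|g_{t,i}\|^2}{2s_{t,i}}+\tilde O(1/t).$$

The increment of $\langle X_t,AX_t\rangle$ is $2\sum_i\|g_{t,i}\|^2/s_{t,i}+\tilde O(1/t)$. Consequently,

$$\log\frac{s_{t,i}}{s_{t-1,i}}=\frac12\|w_{t,i}\|^2+\tilde O(t^{-2}),\qquad\langle X_t,AX_t\rangle=4\operatorname{Tr}H_t+\tilde O(1).\tag{11}$$

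**A potential function.** Define

$$\Phi_t=\sum_id_i\Big(\log\frac{\xi_{t,i}^2\,s_{t-1,i}}{t^2}-\frac{\|x_{t,i}\|^2}{4t}\Big).$$

Two applications of Cauchy–Schwarz give

$$\operatorname{Tr}H_t\sum_i\frac{d_i(A\xi_t)_i}{s_{t,i}\xi_{t,i}}\ge\Big(\sum_i\sqrt{d_i(A\xi_t)_i/\xi_{t,i}}\Big)^2\ge\Big(\sum_{i,j}A_{ij}\sqrt{\xi_{t,j}/\xi_{t,i}}\Big)^2\ge\omega^2,$$

where the last step uses the symmetry of $A$. Therefore

$$\sum_id_i\log\frac{\xi_{t+1,i}}{\xi_{t,i}}\ge\frac{\omega^2}{\operatorname{Tr}H_t}-\tilde O(t^{-2}).$$

Also, the inequality $\langle x,w\rangle/(2t)\le\|w\|^2/2+\|x\|^2/(8t^2)$ gives

$$\frac{\|x_{t+1,i}\|^2}{4(t+1)}-\frac{\|x_{t,i}\|^2}{4t}\le\frac12\|w_{t,i}\|^2-\frac{\|x_{t,i}\|^2}{8t^2}+\tilde O(t^{-2}).$$

Put $\ell_t=\operatorname{Tr}H_t/t$ and $\mathcal D_t=\frac1{2t}\sum_{i,j}A_{ij}\|x_{t,i}-x_{t,j}\|^2$. By (11),

$$\frac1t\sum_id_i\|x_{t,i}\|^2=4\ell_t+\mathcal D_t+\tilde O(1/t).\tag{12}$$

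When we combine these estimates, the terms $\|w_{t,i}\|^2$ cancel, and we obtain

$$\Phi_{t+1}-\Phi_t\ge\frac{u_t}t-\tilde O(t^{-2}),\qquad u_t=\frac{(\ell_t-2\omega)^2}{2\ell_t}+\frac{\mathcal D_t}8\ge0 .$$

**Convergence.** The last inequality shows that $\Phi_t$ is bounded below. Let $\varrho_t=\|X_t\|^2_{2,\infty}/t$. By (11), $\ell_t\le C(1+\varrho_t)$, so

$$\Phi_t\le C\log(2+\varrho_t)-\frac{\varrho_t}4\min_id_i .$$

Thus $\varrho_t$ and $\Phi_t$ are bounded, and $\sum_tu_t/t<\infty$. Boundedness of $\varrho_t$ gives $w_{t,i}=O(t^{-1/2})$ and $s_{t+1,i}-s_{t,i}=O(1)$. Since $\ell_t$ is bounded above and away from zero, $u_{t+1}-u_t=O(1/t)$.

By (4), $\ell_t\to2\omega$ and $\mathcal D_t\to0$. Connectivity gives $\|x_{t,i}-x_{t,j}\|=o(\sqrt t)$ for all $i,j$. Then (12) yields $X_tX_t^\top/t\to8\,\mathbf 1\mathbf 1^\top$. Finally, $\|g_{t,i}\|^2/t\to8d_i^2$, so $s_{t,i}/t\to2d_i$. ∎

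### D.2 Part (c)

Let $\rho=\rho(H_T)$, and choose $\xi_{T+1}\ne0$ with $A\xi_{T+1}=\rho H_T\xi_{T+1}$. Apply the updates to it in reverse order:

$$\xi_t=(I+\eta H_t^{-1}A)\xi_{t+1},\qquad t=T,\dots,1 .$$

Then $X_t^\top A\xi_t$ does not depend on $t$.

Suppose that $Q(\xi_{t+1})\ge\rho\|\xi_{t+1}\|^2_{H_t}$, as is true for $t=T$. Expand $H_t^{1/2}\xi_{t+1}$ in an orthonormal eigenbasis of $H_t^{-1/2}AH_t^{-1/2}$, with eigenvalues $\rho_j$ and coordinates $z_j$. By (A2), $1+\eta\rho_j\ge0$, so

$$Q(\xi_t)-\rho\|\xi_t\|^2_{H_t}=\sum_j(\rho_j-\rho)(1+\eta\rho_j)^2z_j^2\ge(1+\eta\rho)^2\sum_j(\rho_j-\rho)z_j^2\ge0 .$$

Since $H_{t-1}\preceq H_t$, the hypothesis propagates backward.

Whenever $Q(\xi)\ge\rho\|\xi\|_H^2$, Cauchy–Schwarz gives $\|A\xi\|^2_{H^{-1}}\ge\rho Q(\xi)$. The computation in Lemma 1 with $\beta=0$ therefore gives $Q(\xi_t)\ge(1+\eta\rho)Q(\xi_{t+1})$. It follows that

$$\|A\xi_1\|^2\ge\delta\rho(1+\eta\rho)^TQ(\xi_{T+1}),\qquad\|A\xi_{T+1}\|^2\le\|H_T\|\rho\,Q(\xi_{T+1}).$$

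We have $\|X_t\|\le J$ for $t\le T+1$, so $\|H_T\|\le\delta(1+\sqrt TJ/\eta)$ by (A2). Also,

$$\sigma\|A\xi_1\|\le\|X_1^\top A\xi_1\|=\|X_{T+1}^\top A\xi_{T+1}\|\le J\|A\xi_{T+1}\| .$$

Combining these bounds gives $(1+\eta\rho)^T\le e^L$. Since $\eta\rho\le1$, we conclude that $\rho\le2L/(\eta T)$, which is the first claim. The second claim follows from (10).

For the third claim, weak duality gives $\operatorname{Tr}H_T\ge\eta T\,\mathrm{opt}(A)/(2L)$. Taking traces in Lemma 1 and using $H_t\preceq H_T$, we obtain

$$\langle X_{T+1},AX_{T+1}\rangle-\langle X_1,AX_1\rangle\ge\eta\sum_i\frac{(s_{T,i}-\delta)^2}{s_{T,i}}\ge\eta(\operatorname{Tr}H_T-2N\delta).\qquad∎$$

## E Proof of Theorem 3

Let $s_t$ be the scaling factor of the column, and let $h_t=\eta/s_t$. If $\sum_th_t$ were finite, then

$$\max_{u\le t}\|\xi_u\|\le\|\xi_1\|\prod_{u<t}(1+\|A\|h_u)$$

would be bounded. This would give $s_t=O(\sqrt t)$, a contradiction. Hence $\sum_th_t=\infty$.

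Choose an orthonormal eigenbasis of $A$ whose first vector is $\Pi\xi_1/\|\Pi\xi_1\|$, with eigenvalue $a_1>0$. The other coordinates in the top eigenspace remain zero. For a coordinate $z_t$ with eigenvalue $a$, let $\bar z_t=\beta\bar z_{t-1}+(1-\beta)z_t$ with $\bar z_0=0$, and put $\nu_t=\bar z_t-z_t$. Then

$$z_{t+1}=z_t+ah_t(z_t+\nu_t),\qquad\nu_{t+1}=\beta\big(\nu_t-(z_{t+1}-z_t)\big).$$

The first coordinate is positive and increasing, with $(1-\beta)z_t\le\bar z_t\le z_t$. It therefore tends to infinity, and so $h_t\to0$.

Choose $\varepsilon\in(0,1)$ with $a+\varepsilon|a|<(1-\varepsilon)a_1$ for every eigenvalue $a<a_1$. Since $\beta<1$, the recursion gives, for all large $t$,

$$\begin{aligned}|z_{t+1}|+\varepsilon|\nu_{t+1}|&\le\big(1+(a+\varepsilon|a|)h_t\big)\big(|z_t|+\varepsilon|\nu_t|\big),\\|z_{t+1}|-\varepsilon|\nu_{t+1}|&\ge\big(1+(a-\varepsilon|a|)h_t\big)\big(|z_t|-\varepsilon|\nu_t|\big).\end{aligned}$$

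Apply the lower bound to the first coordinate, for which $|\nu_t|\le z_t$. Apply the upper bound to each coordinate with $a<a_1$. Since $\sum_th_t=\infty$, the ratio of each such coordinate to the first tends to zero. ∎
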